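# Instance-Optimal Confidence Intervals for the Maximum Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

How many samples are needed to enclose the largest of $K$ means in a confidence interval of a given length? We give an explicit formula that covers every $K$ and every configuration with bounded gaps, ties included. At every error level $\delta\le 0.1$ it is correct up to a universal factor. The factor tends to one as $\delta\to0$, uniformly in $K$, the means and the length. The lower bound applies to procedures that know the means up to their labels. The upper bound is attained by a single procedure that knows nothing about them. Its core is an upper confidence bound (UCB) policy whose exploration rate depends on the ranks of the sample sizes. The Bonferroni term $\log K$ is replaced by an entropy of at most $\log(1+\log K)$, whose exact coefficient we determine.

## 1 Introduction

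The largest mean among several stochastic systems is often the quantity to be reported. A coherent risk measure built from finitely many scenarios is a maximum of expected losses, and the effect of the best treatment in a trial is a maximum of mean responses. In both cases samples are costly and a confidence interval (CI) is required. Chen and Dudewicz (1976) and Lesnevski et al. (2007) constructed such intervals with a prescribed width.

Zhang, Liu and Shi (2024) allocate a fixed budget by a UCB policy. They prove central limit theorems for the average of all samples and for the average of the most sampled system. Their analysis fixes $K$ and the means and assumes a unique best system. It does not describe what happens with many systems or near ties, although their risk example has 256 systems. They also raise the question of which exploration rate suits estimation.

We ask for the shortest valid CI at each configuration, among all ways of sampling. Two lines of work address parts of this question.

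The first fixes the configuration and lets the error probability $\delta$ tend to zero. It yields exact constants for selecting the best system (Garivier and Kaufmann 2016), for comparing an extreme mean with a threshold (Kaufmann et al. 2018), and for estimating the maximum mean (Osogami et al. 2025). The last paper is the closest to ours. In this limit, any correction for multiplicity is of lower order.

The second line treats all configurations at once and gives up the constant. Chen and Li (2016) conjectured that selecting the best costs an additional term, the *gap entropy*; see also Chen et al. (2017). Aronow et al. (2026) proved this up to universal factors; see also Yao et al. (2026). For a single algorithm, the bound in that theory carries a further iterated-logarithm term.

For the maximum mean with a given budget, we obtain the exact constant and uniformity together. The contributions are as follows.

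- We introduce a UCB policy whose exploration rate is $\log\frac{2n}{\delta sR}$. Here $n$ is the budget, and the system was the $R$th to reach $s$ samples. The largest index is an upper confidence limit for the maximum mean, valid in finite samples.
- We prove a matching lower bound on the allocation of every valid procedure. To our knowledge, it is the first gap-entropy bound with the exact constant.
- We determine the budget needed for a two-sided CI of any given length. One procedure comes within a factor $1+o(1)$ of the best procedure designed for the configuration, where the $o(1)$ depends on $\delta$ alone.

Section 2 states the problem and the formula. Section 3 describes the procedures, and Section 4 gives the results. Section 5 works out three examples, and Section 6 concludes. The longer proofs are in the appendix.

## 2 Problem and Backgrounds

System $k\in\{1,\dots,K\}$ produces i.i.d. samples $X_{k,1},X_{k,2},\dots$ with mean $\mu_k$, independently of the other systems. Let $\mu^*=\max_k\mu_k$ and $\Delta_k=\mu^*-\mu_k$.

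**Assumption 1.** $\mathbb E\exp\{\theta(X_{k,1}-\mu_k)\}\le e^{\theta^2/2}$ for all $k$ and all $\theta\in\mathbb R$.

A known common sub-Gaussian parameter can be reduced to one by scaling.

**Assumption 2.** $\Delta_k\le1$ for all $k$.

Assumption 2 makes the rounding of sample sizes negligible. It is not needed for coverage or for the lower bounds. The best system need not be unique.

A *procedure with budget $n$* draws at most $n$ samples, adaptively and possibly at random, and reports an interval $[L,U]$. Write $T_k$ for the number of samples from system $k$. The procedure is *honest* if $\mathbb P(L\le\mu^*\le U)\ge1-\delta$ for all unit-variance normal systems. Our benchmark is
$$
n^*(\mu,w,\delta)=\min\left\{n:\ \begin{array}{l}\text{some honest procedure with budget $n$ has }\mathbb P(U-L\le w)\ge\frac12\\ \text{for the systems $N(\mu_k,1)$, under every labeling}\end{array}\right\}.
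$$
The competing procedure may depend on $\mu$ and $w$. We call a procedure *symmetrized* if it first relabels the systems uniformly at random. Doing so preserves both requirements.

Throughout, $\delta\le0.1$ and $\lambda=\log(1/\delta)$. The letter $C$ denotes universal constants that may change from line to line. For the analysis only, we number the systems so that $0=\Delta_1\le\dots\le\Delta_K$. For $b>0$ define
$$
d_k=b+\Delta_k,\qquad H=\sum_kd_k^{-2},\qquad t_k(b)=\frac2{d_k^2}\log\frac{Hd_k^2}{k\,\delta}. \tag{1}
$$
We will show that $t_k(b)$ is the number of samples that system $k$ needs if we are to certify $\mu^*<u$ at the level $u=\mu^*+b$.

The weights $\omega_k=d_k^{-2}/H$ are nonincreasing and sum to one, so $k\omega_k\le1$. The total sample size is
$$
F(b)=\sum_kt_k(b)=2H(\lambda+\mathcal E),\qquad \mathcal E=\sum_k\omega_k\log\frac1{k\omega_k}. \tag{2}
$$
The quantity $\mathcal E$ is a rank-based counterpart of the gap entropy. By Jensen's inequality, $0\le\mathcal E\le\log(1+\log K)$.

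A lower limit at $\mu^*-a$ can pool evidence from all systems with means above that level. This leads to
$$
N(w)=\inf\Big\{\sum_ky_k:\ a,b>0,\ \ a+b\le w,\ \ y_k\ge t_k(b)\ \ \forall k,\ \ \sum_ky_k(a-\Delta_k)_+^2\ge2\lambda\Big\}. \tag{3}
$$
Lemma A2 shows that $F(w)\le N(w)\le8F(w)$.

## 3 A Rank-Based Upper Confidence Bound Approach

### 3.1 Upper Confidence Limit

The largest UCB index covers $\mu^*$ whenever the index of one best system does, so no union bound over systems is needed. The error probability must still be divided among the sample sizes at which that system might be abandoned. We divide it according to how much of the budget is spent at each size.

Let $s$ range over $1,2,4,\dots$. When system $k$ receives its $s$th sample, record the number $R_k(s)$ of systems that have at least $s$ samples, including $k$. Define the exploration rate and the radius by
$$
\nu_k(s)=\log\frac{2n}{\delta\,s\,R_k(s)},\qquad r_k(s,m)=\frac{\sqrt{m\,\{2\nu_k(s)+\log(m/s)\}}}{m-s}\quad(m>s).
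$$
Let $\bar X_k(s,m]$ be the average of samples $s+1,\dots,m$. The index of system $k$ is
$$
U_k=\min_{s<m\le T_k}\big\{\bar X_k(s,m]+r_k(s,m)\big\}, \tag{4}
$$
with $U_k=\infty$ while $T_k<2$. It never increases. The first $s$ samples are left out of the average because they may have influenced $R_k(s)$.

Under any sampling rule with budget $n$, we have $\sum_ssR_k(s)\le\sum_i\sum_{s\le T_i}s\le2n$. Hence, on every sample path,
$$
\sum_{s\le T_k}e^{-\nu_k(s)}\le\delta. \tag{5}
$$

> **Algorithm 1: Rank-Based UCB Policy**
>
> 1. **Repeat:** In each of $n$ rounds, sample a system with the largest index (4).
> 2. **Output:** Report $U=\max_kU_k$.

The radius comes from the normal mixture boundary of Robbins (1970). Exploration rates that depend on the budget, and on the other systems' sample sizes, were used for regret minimization by Audibert and Bubeck (2009) and Lattimore (2018), respectively.

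### 3.2 Two-Sided Interval

A two-sided interval must also divide the budget between its two ends. Let $\delta\le\delta_0$, where $\delta_0$ is a small universal constant. If $n<\lambda$, report the real line. Otherwise put
$$
\eta=\lambda^{-1/20},\qquad h=\sqrt{\lambda/n},\qquad m_0=\lceil\eta^7n\rceil,
$$
and let $s_0$ be the least power of two that is at least $\eta^8n$.

At any time, let $J=\{k:T_k\ge m_0\}$. For $k\in J$ let $\hat\mu_k=\bar X_k(s_0,T_k]$, and let $\hat\mu^*=\max_{k\in J}\hat\mu_k$, with $\max\emptyset=-\infty$. For averages $x=(x_k)_{k\in J}$ and sample sizes $z=(z_k)_{k\in J}$, define
$$
\mathcal U(x,z)=\max\Big\{\max_{k\notin J}U_k,\ \max_{k\in J}\,[x_k+r_k(s_0,z_k)]\Big\},
$$
$$
\mathcal L(x,z)=\inf\Big\{l:\ \sum_{k\in J}\frac{(z_k-s_0)^2}{z_k}(x_k-l)_+^2\le2\lambda+\frac n{s_0}\Big\}.
$$

> **Algorithm 2: Two-Sided Procedure**
>
> 1. **Screening:** Call $k$ *eligible* if $U_k>\hat\mu^*+\eta^{-2}h$, or if $k\notin J$ and $U_k>\hat\mu^*+h$. Repeatedly sample an eligible system with the largest index, until none is eligible or $n$ samples have been drawn.
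> 2. **Allocation:** If $J\ne\emptyset$, choose integers $z_k\ge T_k$, $k\in J$, to minimize $\mathcal U(\hat\mu,z)-\mathcal L(\hat\mu,z)$ subject to $\sum_{k\in J}z_k+\sum_{k\notin J}T_k\le n$. Bring each $k\in J$ up to $z_k$ samples. Set $L_1=\mathcal L(\hat\mu,z)$ with the updated averages, or $L_1=-\infty$ if $J=\emptyset$. Set $U=\max_kU_k$. The sizes $T_k$ are now frozen.
> 3. **Selection:** For each power of two $s$ with $1/\eta\le s\le\max_kT_k$, in increasing order, hold a knockout tournament among $\{k:T_k\ge s\}$ and the previous winner. In round $i=0,1,\dots$, pair the remaining players, allowing one bye. Each match compares the averages of $\lceil\eta s(3/2)^i\rceil$ fresh samples per player. Let $B$ be the last winner, or any system if no tournament is held.
> 4. **Output:** Let $L_2$ be the average of $\lceil\eta n\rceil$ fresh samples from $B$, minus $\sqrt{2\lambda/(\eta n)}$. Report $[\max(L_1,L_2),U]$.

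The limit $L_1$ matters when few systems compete, and $L_2$ when many do. The pooling in $L_1$ follows Abbasi-Yadkori et al. (2011) and Kaufmann et al. (2018). Tournaments with growing match lengths go back to Feige et al. (1994).

## 4 Theoretical Analysis

Two propositions identify the sample sizes (1) from above and below. Their proofs are in Sections A.2 and A.3.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and $0<b\le1$. Under any sampling rule with budget $n$, let $\tau_k(b)$ be the number of samples drawn from system $k$ while $U_k>\mu^*+b$. Then*
$$
\mathbb E\sum_k\big(\tau_k(b)-t_k(b)\big)_+\le\frac{C\,(n+F(b))}{\sqrt\lambda}.
$$

**Proposition 2.** *Apply a symmetrized honest procedure with budget $n$ to the systems $N(\mu_k,1)$, and let $b>0$. Let $A\subseteq\{U<\mu^*+b\}$ be an event of positive probability determined by $(L,U)$. Then*
$$
\sum_k\big(t_k(b)-\mathbb E[T_k\mid A]\big)_+\le\frac{C\,(n+F(b))}{\mathbb P(A)\sqrt\lambda}.
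$$

The usual change of measure raises one mean to $\mu^*+b$ and gives only the term $\lambda$ in (2). To obtain $\mathcal E$, the errors at all scales of the gaps must be charged to a common alternative. We do this by exchanging labels, a device also used by Simchowitz et al. (2017). A single exchange displaces a second system, and paying for that displacement would lose the constant. The proof avoids this cost by hiding the displaced system among many better ones.

### 4.1 Upper Confidence Limit

Suppose that Algorithm 1 ends with $U>\mu^*+b$. Then every sample was drawn at an index above $\mu^*+b$, so $\sum_k\tau_k(b)=n$. If $n\ge(1+\varepsilon)F(b)$ with $\varepsilon\le1$, the sum in Proposition 1 is then at least $\varepsilon n/2$, and Markov's inequality applies.

Conversely, if $n\le(1-\varepsilon)F(b)$, the sum in Proposition 2 is at least $\varepsilon F(b)$. Taking $A=\{U<\mu^*+b\}$ bounds the probability of this event, averaged over labelings. Coverage follows from Lemma A1(a) with $k=1$. We have proved the following.

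**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies $\mathbb P(U\ge\mu^*)\ge1-\delta$. Moreover, the following hold for all $b,\varepsilon\in(0,1]$.*

*(a) If Assumption 2 holds and $n\ge(1+\varepsilon)F(b)$, then Algorithm 1 has $\mathbb P(U>\mu^*+b)\le C/(\varepsilon\sqrt\lambda)$.*

*(b) If $n\le(1-\varepsilon)F(b)$, then every honest procedure has $\mathbb P(U<\mu^*+b)\le C/(\varepsilon\sqrt\lambda)$ under some labeling of the systems $N(\mu_k,1)$.*

Theorem 1 locates a threshold at $n=F(b)$, with a window of relative width $O(\lambda^{-1/2})$ for every $K$ and every configuration. Algorithm 1 reaches it without knowing $b$ or the gaps.

### 4.2 Two-Sided Interval

The next theorem is the main result. It is proved in Sections A.4 and A.5.

**Theorem 2.** *There is a universal constant $C$ such that the following hold for all $K\ge1$, $\delta\le0.1$ and $w\in(0,1]$.*

*(a) For every $\mu\in\mathbb R^K$,*
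$$
n^*(\mu,w,\delta)\ge\frac{N(w)}{1+C\lambda^{-1/4}}.
$$

*(b) For every budget $n$, there is a procedure depending only on $(K,n,\delta)$ that covers $\mu^*$ with probability at least $1-\delta$ under Assumption 1. If Assumption 2 also holds and*
$$
n\ge(1+C\lambda^{-1/20})\,N(w),
$$
*then its length exceeds $w$ with probability at most $\min\{0.1,\ C\lambda^{-1/20}\}$.*

The procedure in (b) is Algorithm 2 with slightly adjusted inputs. Under Assumption 2, the theorem has three consequences.

- At every confidence level of at least 90%, $n^*$ is within universal factors of $F(w)$.
- As $\delta\to0$, $n^*/N(w)\to1$ uniformly. The number of systems may grow arbitrarily fast, so $\mathcal E$ may dominate $\lambda$.
- Knowing the means up to their labels saves at most a universal factor, and a vanishing fraction of the budget as $\delta\to0$.

## 5 Examples

### 5.1 A Well-Separated Best System

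Fix $K$, $\delta$ and the gaps, with $\Delta_2>0$, and let $w\to0$. For $w<\Delta_2$, the constraints in (3) force $y_1\ge8\lambda/w^2$. The choice $a=b=w/2$ then gives $N(w)\sim8\lambda/w^2$.

The normal interval of Zhang et al. (2024) needs $4z_{1-\delta/2}^2/w^2$ samples, and $z_{1-\delta/2}^2\sim2\lambda$ as $\delta\to0$. In their regime, honesty therefore has no first-order cost at high confidence.

### 5.2 Tied Systems

If all means are equal, then $\mathcal E=K^{-1}\log(K^K/K!)\le1$ and
$$
N(w)=\frac{2\big(\sqrt{K(\lambda+\mathcal E)}+\sqrt\lambda\big)^2}{w^2}.
$$
The shortest honest interval has length about $(1+\sqrt K)\sqrt{2\lambda/n}$. An interval whose length does not grow with $K$ cannot be honest. A Bonferroni correction, which puts $\log(K/\delta)$ in place of $\lambda$, is wasteful by an unbounded factor.

### 5.3 Gaps on Many Scales

Let $\Delta_k=w(\sqrt k-1)$ with $w\sqrt K\le1$. At $b=w$ we have $\omega_k\propto1/k$, and $\mathcal E$ takes its largest possible value, $\log\sum_k1/k$. Letting $a/w\to0$ slowly in (3) and using Lemma A2 gives, as $K\to\infty$,
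$$
N(w)\sim\frac{2\log K}{w^2}\Big(\log\frac1\delta+\log\log K\Big).
$$
By Theorem 2, the term $\log\log K$ cannot be removed. Its coefficient is exact as $\delta\to0$, however slowly.

## 6 Conclusions

The budget needed for an honest CI for the maximum mean is given by (3), and one procedure attains it at all configurations with bounded gaps. The exploration rate that achieves this depends on how the budget has been spread across the systems.

We assume a known common sub-Gaussian parameter, and optimality is measured in the normal model. The exponents in Theorem 2 are not optimized. Algorithm 1 is fully explicit, whereas the tuning of Algorithm 2 was chosen for the proof rather than for practice. The exact constant at a fixed $\delta$ is not determined here.

## A Appendix

Write $S_k(s,m]=\sum_{j=s+1}^m(X_{k,j}-\mu_k)$ and $S_k=S_k(0,T_k]$. Note that $\lambda>2$.

### A.1 Lemmas

**Lemma A1.** *Suppose that Assumption 1 holds. For any sampling rule with budget $n$:*

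*(a) For each $k$, $\mathbb P(U_k\le\mu_k\text{ at some time})\le\delta$.*

*(b) For each $k$ and $d>0$, $\mathbb P(\text{at some time, }U_k\le\mu_k+d\text{ and }d^2T_k\le\lambda/2)\le\delta^{1/4}$.*

*(c) For fixed $s\ge1$ and $\alpha\in(0,1)$, with probability at least $1-\alpha$, at all times*
$$
\sum_{k:\,T_k>s}\frac{S_k(s,T_k]^2}{T_k}\le2\log\frac1\alpha+\frac ns.
$$

*Proof.* Averaging $\exp\{\theta Y-\theta^2(m-s)/2\}$ over $\theta\sim N(0,1/s)$ gives
$$
\sqrt{s/m}\,\exp\{Y^2/(2m)\}. \tag{6}
$$
Fix $k$ and $d\ge0$. For each power of two $s\le T_k$, let $M_s$ be (6) with $m=T_k$ and $Y=d(T_k-s)-S_k(s,T_k]$. Put
$$
W=\Big(\delta-\sum_{s\le T_k}e^{-\nu_k(s)}\Big)+\sum_{s\le T_k}e^{-\nu_k(s)}M_s,\qquad D=e^{dS_k-d^2T_k/2}.
$$
The term in parentheses is nonnegative by (5). Recording a new rank leaves $W$ unchanged, because $M_s=1$ when $T_k=s$.

A sample from $k$ with centered value $\xi$ multiplies $D\exp\{\theta Y-\theta^2(T_k-s)/2\}$ by $\exp\{(d-\theta)\xi-(d-\theta)^2/2\}$. This factor has conditional mean at most one for every $\theta$, including $\theta=0$. Thus $DW$ is a nonnegative supermartingale starting at $\delta$.

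At the first time that $U_k\le\mu_k+d$, we have $W\ge1$. With $d=0$, Ville's inequality gives (a).

Let $E$ be the event in (b), and evaluate $D$ at that first time. Then $\mathbb E[D1_E]\le\delta$. Also $D^{-1}=e^{-dS_k-d^2T_k/2}e^{d^2T_k}$, so $\mathbb E[D^{-1}1_E]\le e^{\lambda/2}$. The Cauchy–Schwarz inequality gives $\mathbb P(E)^2\le\delta^{1/2}$.

For (c), take the product of (6) over the systems with $T_k>s$, with $Y=S_k(s,T_k]$ and $m=T_k$. At most one factor changes in each round, so the product is a supermartingale starting at one. Apply Ville's inequality and $\sum_k\log(T_k/s)\le n/s$. ∎

**Lemma A2.** *(a) For $0<b'\le b$,*
$$
t_k(b')\le\Big(\frac{b+\Delta_k}{b'+\Delta_k}\Big)^2\Big(1+\frac{2\log(b/b')}\lambda\Big)t_k(b)\le(b/b')^3\,t_k(b).
$$
*(b) $N(w/\theta)\le\theta^5N(w)$ for $\theta\ge1$.*

*(c) $F(w)\le N(w)\le8F(w)$.*

*(d) Replacing $\lambda$ by $\lambda'\ge\lambda$ multiplies $N(w)$ by a factor in $[1,\lambda'/\lambda]$.*

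*Proof.* (a) Passing from $b$ to $b'$ multiplies $Hd_k^2$ by at most $(b/b')^2$, and the logarithm in (1) is at least $\lambda$.

(b) Let $(a,b,y)$ be feasible for $w$, and let $a'=a/\theta$. For $\Delta\ge0$,
$$
(a-\Delta)_+^2\le(a'-\Delta)_+^2+(\theta^2-1)a'^2.
$$
Multiply $y$ by $\theta^3$, and add $(\theta^2-1)\sum_ky_k$ to the first coordinate. The result is feasible with $(a/\theta,b/\theta)$. The objective grows by the factor $\theta^3+\theta^2-1\le\theta^5$.

(c) The partial derivative of $F$ with respect to $d_k^{-2}$ is $2\log\{1/(\delta k\omega_k)\}>0$. So $F$ decreases in $b$, and $N(w)\ge F(w)$. The point $a=b=w/2$, $y_k=t_k(w/2)$ is feasible, so $N(w)\le F(w/2)\le8F(w)$.

(d) The right side of each constraint on $y$ in (3) grows by a factor in this range. ∎

**Lemma A3.** *Steps 3 and 4 of Algorithm 2 use at most $66\eta n$ samples. Under Assumption 1, given Steps 1 and 2, we have $\mathbb E\Delta_B\le C/\sqrt{\eta T_1}$ whenever $T_1\ge2/\eta$.*

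*Proof.* A tournament with $p$ players has at most $p/2^i$ matches in round $i$. Each match uses at most $4\eta s(3/2)^i$ samples, so the tournament uses at most $16\eta sp$. Here $p\le2\,\#\{k:T_k\ge s\}$ and $\sum_ss\,\#\{k:T_k\ge s\}\le2n$. Step 3 therefore uses at most $64\eta n$ samples, and Step 4 at most $2\eta n$.

In a match with $t$ samples per player, a player whose mean is lower by $x$ wins with probability at most $e^{-tx^2/4}$. The expected loss in mean is at most $\sup_{x\ge0}xe^{-tx^2/4}\le t^{-1/2}$.

System 1 plays in the tournament for the largest power of two $s'\le T_1$. Follow it from there, always replacing the player being followed by the one that beats it. This path ends at $B$. Its expected total loss is at most $\sum_{s\ge s'}\sum_i\{\eta s(3/2)^i\}^{-1/2}\le C/\sqrt{\eta T_1}$. ∎

### A.2 Proof of Proposition 1

In this section and the next, put
$$
\bar x=\frac nH,\qquad \ell_k=\log\frac1{\delta k\omega_k},\qquad \Lambda=\sum_k\omega_k\ell_k=\lambda+\mathcal E.
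$$
Then $t_k(b)=2\ell_k/d_k^2$ and $F(b)=2H\Lambda$.

Let $s_k$ be the least element of $\{1,2,4,\dots\}$ that is at least $d_k^{-2}$. Since $d_k\le2$, we have $1\le d_k^2s_k\le4$. If system $k$ reaches $s_k$ samples, write $\nu_k=\nu_k(s_k)$ and $R_k=R_k(s_k)$. Otherwise set $\nu_k=\ell_k$. In both cases $\nu_k>2$.

**The exploration rates.** For a system that reaches $s_k$ samples,
$$
\nu_k-\ell_k\le\log(2\bar x)+\log(k/R_k).
$$
Let $Q_s=\#\{i:s_i\ge s\}$. The systems with $s_k=s$ satisfy $k\le Q_s$, and their recorded ranks are distinct positive integers. Their values of $\sqrt{k/R_k}$ therefore sum to at most $2Q_s$. They also satisfy $\omega_k\le s/H$. Summing over the systems with a recorded rank gives
$$
\sum_k\omega_k\sqrt{k/R_k}\le\frac2H\sum_ssQ_s\le\frac4H\sum_{k=1}^Ks_k\le16.
$$
Since $\log y\le\sqrt y$, on every sample path
$$
\sum_k\omega_k(\nu_k-\ell_k)_+\le\Gamma:=\sqrt{2\bar x}+16. \tag{7}
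$$

**The fluctuations.** Let $\zeta_k=(d_k\sqrt{\tau_k(b)}-\sqrt{2\nu_k})_+$. It vanishes if system $k$ never reaches $s_k$ samples. Otherwise, condition on the history at the moment it does. This fixes $\nu_k$ and leaves the later samples of $k$ fresh.

Let $m$ be an integer with $y:=d_k\sqrt m=\sqrt{2\nu_k}+z$ and $z\ge6$. Then $m>s_k$ and $m/s_k\le y^2$. If $\tau_k(b)>m$, the term $(s_k,m)$ in (4) exceeds $\mu_k+d_k$. Hence
$$
\frac{S_k(s_k,m]}{\sqrt m}>y-2-\sqrt{2\nu_k+2\log y}\ \ge\ z-2-\frac y{\sqrt{2\nu_k}}\ \ge\ \frac z2-3.
$$
This event has probability at most $\exp\{-(z/2-3)^2/2\}$. Rounding a real $m$ down changes $d_k\sqrt m$ by at most 2. Thus $\mathbb P(\zeta_k>z)\le\exp\{-(z/2-4)^2/2\}$ for all $z\ge8$, and $\mathbb E\zeta_k^2\le C$.

**Combining the bounds.** We have
$$
\big(d_k^2\tau_k(b)-2\ell_k\big)_+\le2(\nu_k-\ell_k)_++2\zeta_k\sqrt{2\nu_k}+\zeta_k^2.
$$
Multiply by $d_k^{-2}=H\omega_k$ and sum. By (7) and the Cauchy–Schwarz inequality,
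$$
\mathbb E\sum_k\big(\tau_k(b)-t_k(b)\big)_+\le CH\big(\Gamma+\sqrt{\Lambda+\Gamma}\big)\le CH\sqrt{\bar x+\Lambda}\le\frac{CH(\bar x+\Lambda)}{\sqrt\lambda}.
$$
Since $H(\bar x+\Lambda)\le n+F(b)$, the proposition follows. ∎

### A.3 Proof of Proposition 2

Let $u=\mu^*+b$, $\beta=\mathbb P(A)$ and $\mathbb E_A=\mathbb E[\,\cdot\mid A]$. Put $x_k=d_k^2T_k$, so that $\sum_k\omega_kx_k\le\bar x$ on every sample path. Let
$$
f_k(\theta)=\exp\Big\{\theta\sum_{j\le T_k}X_{k,j}-\frac{\theta^2T_k}2\Big\}.
$$
The likelihood ratio of a mean vector $\mu'$ against $\mu$ is $\prod_kf_k(\mu_k')/f_k(\mu_k)$.

Let $\mathbb E^k$ denote expectation when $\mu_k$ is replaced by $u$. The corresponding likelihood ratio is $\rho_k=\exp(d_kS_k-x_k/2)$. Honesty gives
$$
\mathbb E[1_A\rho_k]=\mathbb E^k[1_A]\le\delta. \tag{8}
$$
Since $\exp(-\theta S_k-\theta^2T_k/2)$ has mean one, we also have
$$
\mathbb E\big[e^{-\theta S_k+\theta^2T_k/2}\,1\{x_k\le v\}\big]\le e^v\qquad(0\le\theta\le d_k). \tag{9}
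$$

**Step 1: Groups.** For $j\ge0$ let $G_j=\{k:2^j\le d_k^2/b^2<2^{j+1}\}$, and let $K_j=|G_0|+\dots+|G_j|$. Define
$$
p_j=\sum_{k\in G_j}\omega_k,\qquad q_j=\sum_{k>K_j}\omega_k,\qquad\bar q_j=p_j+q_j.
$$
Empty groups are ignored. When $j$ and $k$ appear together and nothing else is said, $k\in G_j$. We have
$$
\sum_jp_j\log\frac1{\bar q_j}\le1,\qquad\sum_k\omega_k\log\frac{K_j}k\le2. \tag{10}
$$
The first sum is at most $\int_0^1\log(1/v)\,dv$. For the second, weights within a group differ by a factor of at most two, so $\omega_k\le2p_j/|G_j|$. The $i$th member of $G_j$ has $K_j/k\le|G_j|/i$, and $\sum_{i\le m}\log(m/i)\le m$.

Let $g_j(T)=\min(v,1/v)$ with $v=2^jb^2T$, and let $g_j(0)=0$. Then $\sum_jg_j(T)\le4$ for every $T$.

**Step 2: An exchange identity.** Fix $j$ and $i>K_j$. For every $k\le K_j$ put
$$
Z=\sum_{l\le K_j}\frac{f_l(\mu_i)}{f_l(\mu_l)},\qquad Z_{ki}=\frac{f_i(\mu_i)}{f_i(\mu_k)}+\sum_{l\le K_j,\ l\ne k}\frac{f_l(\mu_i)}{f_l(\mu_l)}.
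$$
Insert the factor $Z/Z$ into $\mathbb E^i[1_Ag_j(T_i)]$ and expand the numerator. The $k$th term is the expectation of $1_Ag_j(T_i)/Z$ when system $i$ has mean $u$ and system $k$ has mean $\mu_i$.

The procedure is symmetrized, so we may exchange the labels $i$ and $k$ in this term. System $k$ then has mean $u$, and system $i$ has its original mean. The exchange preserves $A$, turns $T_i$ into $T_k$, and turns $Z$ into $Z_{ki}$. Therefore
$$
\mathbb E^i[1_A\,g_j(T_i)]=\sum_{k\le K_j}\mathbb E\Big[\frac{1_A\,\rho_k\,g_j(T_k)}{Z_{ki}}\Big]. \tag{11}
$$

For $k\in G_j$ define
$$
V_k=\sum_{i>K_j}\frac{\omega_i}{Z_{ki}},\qquad\Pi_k=\omega_k+\frac1{k(1+\log k)^2}+g_j(T_k)V_k.
$$
Keep only the terms $k\in G_j$ in (11), multiply by $\omega_i$, and sum over $i$ and $j$. By (8), this gives $\sum_k\mathbb E[1_A\rho_kg_j(T_k)V_k]\le4\delta$. The deterministic parts of the $\Pi_k$ sum to at most 3. Hence
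$$
\sum_k\mathbb E[1_A\rho_k\Pi_k]\le7\delta. \tag{12}
$$

**Step 3: A bound on $V_k$.** Suppose that $q_j>0$, and let $I=\{i>K_j:x_i\le2\bar x/q_j\}$. Markov's inequality gives $\sum_{i\in I}\omega_i\ge q_j/2$ on every sample path. By the Cauchy–Schwarz inequality,
$$
\frac1{V_k}\le\frac4{q_j^2}\sum_{i\in I}\omega_iZ_{ki}.
$$
Each ratio $f_l(\mu_i)/f_l(\mu_l)$ has mean one. The remaining term of $Z_{ki}$ is covered by (9), applied to system $i$ with $\theta=\mu_k-\mu_i\in[0,d_i]$. Thus
$$
\mathbb E\frac1{V_k}\le\frac4{q_j}\big(K_j+e^{2\bar x/q_j}\big). \tag{13}
$$

**Step 4: A bound on $\Pi_k$.** Let $e_k=\mathbb E_A\log^+\{1/(K_j\Pi_k)\}$. There are three cases.

(i) If $q_j<p_j$, then $\Pi_k\ge\omega_k\ge p_j/(2K_j)\ge\bar q_j/(4K_j)$. So $e_k\le\log(4/\bar q_j)$.

(ii) If $\log K_j\le4\bar x/\bar q_j$, then $K_j\Pi_k\ge(1+\log k)^{-2}$. So $e_k\le2\log(1+4\bar x/\bar q_j)$.

(iii) Otherwise $q_j\ge\bar q_j/2$ and $K_j\ge e^{2\bar x/q_j}$. Then (13) gives $\mathbb E_A[1/(K_jV_k)]\le16/(\beta\bar q_j)$. On $\{x_k\ge2\}$ we have $g_j(T_k)\ge1/x_k$. On the complement we use $K_j\Pi_k\ge k\omega_k$. By (8), (9) and the Cauchy–Schwarz inequality, $\mathbb P(A\cap\{x_k<2\})\le e\sqrt\delta$. Hence
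$$
e_k\le\mathbb E_A\log(1+x_k)+\log\Big(1+\frac{16}{\beta\bar q_j}\Big)+\frac{e\sqrt\delta}\beta\log\frac1{k\omega_k}.
$$

Combining the three cases with (10) and the concavity of the logarithm gives
$$
\sum_k\omega_ke_k\le C\log\frac{2+\bar x}\beta+\frac{e\sqrt\delta}\beta\,\mathcal E. \tag{14}
$$

**Step 5: Conclusion.** Put $\pi_k=\mathbb E[1_A\rho_k\Pi_k]/(7\delta)$, so that $\sum_k\pi_k\le1$ by (12). Jensen's inequality gives
$$
\log\frac{7\delta\pi_k}\beta\ge d_k\mathbb E_AS_k-\frac{\mathbb E_Ax_k}2+\mathbb E_A\log\Pi_k.
$$
Rearranging,
$$
\Big(\ell_k-\frac{\mathbb E_Ax_k}2\Big)_+\le d_k|\mathbb E_AS_k|+\log\frac7\beta+\log^+\frac{\pi_k}{\omega_k}+\log\frac{K_j}k+e_k.
$$
Wald's identity $\mathbb ES_k^2=\mathbb ET_k$ gives $\sum_k\omega_kd_k|\mathbb E_AS_k|\le\sqrt{\bar x}/\beta$. Also $\sum_k\omega_k\log^+(\pi_k/\omega_k)\le1$. Together with (10) and (14), these bounds yield
$$
\sum_k\omega_k\Big(\ell_k-\frac{\mathbb E_Ax_k}2\Big)_+\le\frac C\beta\big(1+\sqrt{\bar x}+\sqrt\delta\,\mathcal E\big)\le\frac{C(\bar x+\Lambda)}{\beta\sqrt\lambda}.
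$$
Multiplying by $2H$ proves the proposition. ∎

### A.4 Proof of Theorem 2(a)

Take a symmetrized honest procedure with budget $n$ and $\mathbb P(U-L\le w)\ge1/2$. With probability at least $0.4$, its interval has length at most $w$ and covers $\mu^*$.

Let $m=\lceil\lambda^{1/4}\rceil$. Split this event according to which of the intervals $[(i-1)w/m,\ iw/m)$, $1\le i\le m+1$, contains $U-\mu^*$. One part $A$ has probability $\beta\ge0.4/(m+1)$. For its index $i$, put $b=iw/m$ and $a=(1+2/m)w-b>0$. On $A$ we have $U<\mu^*+b$ and $L>\mu^*-a$.

Let $c_k=(a-\Delta_k)_+$, $\bar T_k=\mathbb E_AT_k$ and $I=\frac12\sum_kc_k^2\bar T_k$. The vector $(\mu_k-c_k)_k$ has maximum $\mu^*-a$, so $A$ has probability at most $\delta$ under it. Apply Jensen's inequality, conditionally on $A$, to the likelihood ratios of $(\mu_k-c_k)_k$ and $(\mu_k+\theta c_k)_k$. This gives
$$
I+\mathbb E_A\sum_kc_kS_k\ge\lambda-\log\frac1\beta,\qquad\theta\,\mathbb E_A\sum_kc_kS_k-\theta^2I\le\log\frac1\beta.
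$$
Take $\theta=\lambda^{-1/2}$ and also apply Proposition 2. With $\kappa=C\lambda^{-1/4}$, we obtain
$$
I\ge(1-\kappa)\lambda,\qquad\sum_k(t_k(b)-\bar T_k)_+\le\kappa\,(n+F(b)).
$$

Suppose that $\kappa\le1/2$. The second inequality implies $F(b)\le3n$. The vector $y_k=\max\{t_k(b),\ \bar T_k/(1-\kappa)\}$ is feasible in (3) for the length $a+b$, and its sum is at most $(1+6\kappa)n$. By Lemma A2(b),
$$
N(w)\le(1+2/m)^5(1+6\kappa)\,n\le(1+C\lambda^{-1/4})\,n.
$$
This proves (a) for all $\delta$ up to some universal $\delta_1>0$.

For $\delta\in(\delta_1,0.1]$, run the procedure $r$ times independently. Report the convex hull of the points that lie in at least $0.8r$ of the intervals. By Hoeffding's inequality, it misses $\mu^*$ with probability at most $e^{-0.02r}$.

Under $\mu$, more than $0.4r$ of the intervals have length at most $w$, except with probability $e^{-0.02r}$. Any two of the retained points share at least $0.6r$ intervals, so on that event the hull has length at most $w$.

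For a large universal $r$, it follows that $rn\ge n^*(\mu,w,\delta_1)$. The case already proved and Lemma A2(d) give $N(w)\le Cn$. Since $\lambda$ is bounded in this range, (a) follows after enlarging $C$. ∎

### A.5 Proof of Theorem 2(b)

We first analyze Algorithm 2 with inputs $n$ and $\delta\le\delta_0$. Decreasing $\delta_0$ makes $\eta$ as small as needed. Note that $\sqrt\lambda=\eta^{-10}$, $n/s_0\le\eta^{-8}$ and $s_0\le2\eta m_0$.

**Budget and coverage.** By Lemma A3, at most $(1+66\eta)n$ samples are used. Steps 1 and 2 use at most $n$, so Lemma A1 and Proposition 1 apply to them.

Lemma A1(a) gives $\mathbb P(U<\mu^*)\le\delta$. On the event of Lemma A1(c) with $s=s_0$ and $\alpha=\delta$, the value $l=\mu^*$ satisfies the inequality defining $L_1$. Thus $\mathbb P(L_1>\mu^*)\le\delta$. The sub-Gaussian tail bound gives $\mathbb P(L_2>\mu^*)\le\delta$. The total error probability is at most $3\delta$.

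**Length.** Let $(a,b,y)$ be feasible in (3), and suppose that
$$
n\ge(1+C_1\eta)\sum_ky_k \tag{15}
$$
for a sufficiently large universal $C_1$. We show that the length is at most $(1+C\eta)w$ with probability at least $1-C\eta$. Since $n\ge y_1\ge2\lambda/b^2$, we have $\sqrt2\,h\le b\le w\le1$.

Apply Lemma A1(c) with $\alpha=\eta$, and Proposition 1 with Markov's inequality. Outside an event of probability $C\eta$,
$$
|\hat\mu_k-\mu_k|\le3\eta^{-15/2}n^{-1/2}\le\eta h\quad\text{for all $k\in J$, at all times}, \tag{16}
$$
$$
\sum_k\big(\tau_k(b)-t_k(b)\big)_+\le\eta n. \tag{17}
$$
We work on this event.

**Case 1: $w>(\eta^{-2}-1)h$.** Put $w'=w+2h\le(1+C\eta^2)w$. By (16), every system with index above $\mu^*+w'$ is eligible. If such a system remained after Step 1, then all $n$ samples would have been drawn at indices above $\mu^*+b$. This contradicts (15) and (17). Hence $U\le\mu^*+w'$.

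By Lemma A1(b), $T_1>\lambda/(2w'^2)\ge2/\eta$, except with probability $\delta^{1/4}$. Lemma A3 and Markov's inequality then give $\Delta_B\le\eta w$, except with probability $C\eta$. Finally, except with probability $\delta$,
$$
L_2\ge\mu_B-2h\sqrt{2/\eta}\ge\mu_B-C\eta w.
$$
The length is therefore at most $(1+C\eta)w$.

**Case 2: $w\le(\eta^{-2}-1)h$.** Put $b'=h/2$. Lemma A2(a) gives $F(b')\le8\eta^{-6}n$. By Proposition 1, inequality (17) also holds for $b'$, except with probability $C\eta^3$.

Call $k$ *near* if $\Delta_k<a$. A near system has $y_k\ge2\lambda/w^2\ge\eta^4n$, so there are at most $\eta^{-4}$ of them. Apply Lemma A1(b) to each with $d=3\eta^{-2}h$, noting that $d^2m_0\le\lambda/2$. Except with probability $\eta^{-4}\delta^{1/4}\le\eta$,
$$
U_k>\mu^*+2\eta^{-2}h\quad\text{whenever $k$ is near and $k\notin J$.} \tag{18}
$$
In particular, near systems stay eligible until they join $J$.

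*Step 1 wastes few samples.* Consider the last sample drawn from a system $k$ in Step 1. If $1\notin J$ at that time, then system 1 is eligible, and $U_k\ge U_1>\mu^*+b$ by (18). If $1\in J$, then $\hat\mu^*\ge\mu^*-\eta h$. Eligibility then implies either $U_k>\mu^*+b$, or $k\notin J$ and $U_k>\mu^*+b'$. So after Step 1,
$$
T_k\le\max\big\{\tau_k(b),\ \min(m_0,\tau_k(b'))\big\}.
$$

If $\Delta_k\ge\eta^{-3}h$, Lemma A2(a) gives $t_k(b')\le(1+C\eta)t_k(b)$. Otherwise $t_k(b)\ge\eta^6n/2\ge m_0$. In both cases, $\min(m_0,t_k(b'))\le(1+C\eta)y_k$.

Define $z_k^\circ=\max\{T_k,\ \lceil(1+C_2\eta)y_k\rceil\}$, where $C_2$ is fixed below and $C_1$ is chosen after $C_2$. Assumption 2 gives $y_k\ge\lambda/2\ge1/\eta$. Using (17) for both $b$ and $b'$, we obtain
$$
\sum_kz_k^\circ\le\{1+(C+C_2)\eta\}\sum_ky_k+2\eta n<n.
$$
Thus Step 1 ends because no system is eligible, and $(z_k^\circ)_{k\in J}$ is feasible in Step 2. All near systems belong to $J$. Every $k\notin J$ has $U_k\le\mu^*+(1+\eta)h\le\mu^*+b$.

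*Step 2 finds a short interval.* For $k\in J$ we have $\nu_k(s_0)\le\lambda+\log(2\eta^{-8})$ and $(2\eta)^{-1}\le z_k^\circ/s_0\le\eta^{-8}$. For a sufficiently large universal $C_2$, it follows that
$$
r_k(s_0,z_k^\circ)\le(1+C\eta)\sqrt{2\lambda/z_k^\circ}\le b+\Delta_k,
$$
$$
\sum_{k\in J}\frac{(z_k^\circ-s_0)^2}{z_k^\circ}(a-\Delta_k)_+^2\ge(1-2\eta)^2(1+C_2\eta)\,2\lambda>2\lambda+\frac n{s_0}.
$$
Hence $\mathcal U(\mu,z^\circ)\le\mu^*+b$ and $\mathcal L(\mu,z^\circ)\ge\mu^*-a$.

The function $\mathcal U$ is 1-Lipschitz in $x$ for the maximum norm. So is $\mathcal L$, because it is monotone in $x$ and commutes with common shifts. By (16), the minimum found in Step 2 is at most $w+2\eta h$. The further sampling moves each $\hat\mu_k$ by at most $2\eta h$. At the end $U\le\mathcal U(\hat\mu,z)$, and therefore
$$
U-L_1\le w+6\eta h\le(1+6\eta)w.
$$

**Adjusting the inputs.** Given a total budget $n$ and any $\delta\le0.1$, put
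$$
\delta'=\min(\delta/3,\delta_0),\qquad\lambda'=\log(1/\delta'),\qquad\eta=\lambda'^{-1/20}.
$$
Run Algorithm 2 with inputs $\lfloor n/(1+66\eta)\rfloor$ and $\delta'$. It respects the budget and has error probability at most $\delta$.

Apply the length bound with $w/(1+C\eta)$ in place of $w$, at a nearly optimal point of (3). We have $\lambda'/\lambda\le1+C/\lambda$ and $N(w)\ge2\lambda$. By Lemma A2(b) and (d), condition (15) therefore holds once $n\ge(1+C\lambda^{-1/20})N(w)$. The length then exceeds $w$ with probability at most $C\eta$. This is at most $C\lambda^{-1/20}$, and also at most $0.1$ when $\delta_0$ is small enough. ∎

## References

Abbasi-Yadkori, Y., D. Pál, C. Szepesvári. 2011. Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems*.

Aronow, P. M., N. Kallus, P. Lopatto. 2026. A positive resolution of the gap-entropy conjecture. arXiv:2609.10529.

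Audibert, J.-Y., S. Bubeck. 2009. Minimax policies for adversarial and stochastic bandits. *Conference on Learning Theory*.

Chen, H. J., E. J. Dudewicz. 1976. Procedures for fixed-width interval estimation of the largest normal mean. *Journal of the American Statistical Association*, **71(355)**, 752–756.

Chen, L., J. Li. 2016. Open problem: Best arm identification: Almost instance-wise optimality and the gap entropy conjecture. arXiv:1605.08481.

Chen, L., J. Li, M. Qiao. 2017. Towards instance optimal bounds for best arm identification. *Conference on Learning Theory*. arXiv:1608.06031.

Feige, U., P. Raghavan, D. Peleg, E. Upfal. 1994. Computing with noisy information. *SIAM Journal on Computing*, **23(5)**, 1001–1018.

Garivier, A., E. Kaufmann. 2016. Optimal best arm identification with fixed confidence. *Conference on Learning Theory*.

Kaufmann, E., W. M. Koolen, A. Garivier. 2018. Sequential test for the lowest mean: From Thompson to Murphy sampling. *Advances in Neural Information Processing Systems*.

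Lattimore, T. 2018. Refining the confidence level for optimistic bandit strategies. *Journal of Machine Learning Research*, **19(20)**, 1–32.

Lesnevski, V., B. L. Nelson, J. Staum. 2007. Simulation of coherent risk measures based on generalized scenarios. *Management Science*, **53(11)**, 1756–1769.

Osogami, T., J. Honda, J. Komiyama. 2025. Optimal estimation of the best mean in multi-armed bandits. *Advances in Neural Information Processing Systems*.

Robbins, H. 1970. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, **41(5)**, 1397–1409.

Simchowitz, M., K. Jamieson, B. Recht. 2017. The simulator: Understanding adaptive sampling in the moderate-confidence regime. *Conference on Learning Theory*.

Yao, J., J. Zhao, X. Zhou. 2026. Gap entropy and almost instance-wise optimal best-arm identification. arXiv:2609.13703.

Zhang, K., G. Liu, W. Shi. 2024. An upper confidence bound approach to estimating the maximum mean. arXiv:2408.04179.
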